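# ASYMPTOTIC FUNCTIONS IN QUASICONVEX RELAXATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** For epi-pointed functions, the lower semicontinuous convex hull commutes with the passage to the asymptotic function. We determine what remains of this rule for the quasiconvex hull and, more generally, for the $\mathcal A$-quasiconvex hull, where $\mathcal A$ is a first-order operator of constant rank whose wave cone $\Lambda$ spans the space. Over all Lipschitz epi-pointed functions with a prescribed asymptotic function, the asymptotic function of the hull takes at each point an interval of values, whose endpoints we identify. The rule holds for all such functions only when the hull is the convex one. For $m\times n$ gradients with $m,n\ge2$, it can fail by an arbitrarily large factor at every rank-one matrix. The main step is a characterization. A function $\psi$ which exceeds some linear form on $\Lambda\setminus\{0\}$ is the asymptotic function of a Lipschitz $\mathcal A$-quasiconvex function if and only if it is positively homogeneous and $\psi(x+e)\le\psi(x)+\psi(e)$ for all $x$ and all $e\in\Lambda$.

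**Key words.** asymptotic function, lower semicontinuous convex hull, quasiconvex hull, epi-pointed function, wave cone

**AMS subject classifications.** 26B25, 49J45, 52A41

## 1. Introduction.

The purpose of this paper is to find how much the asymptotic function of an integrand says about the behavior at infinity of its relaxation, when the oscillations allowed in the relaxation obey a differential constraint.

Let $f$ be a function on a finite-dimensional space $X$. Its asymptotic function is

$$f^\infty(x):=\liminf_{t\to+\infty,\ y\to x}t^{-1}f(ty).\tag{1}$$

If $f$ is epi-pointed, that is, if $\operatorname{dom}f^*$ has interior points, then its lower semicontinuous (lsc) convex hull satisfies

$$(\overline{\operatorname{co}}f)^\infty=\overline{\operatorname{co}}(f^\infty)=\sigma_{\operatorname{dom}f^*}.\tag{2}$$

This rule goes back to Benoist and Hiriart-Urruty [3]. Correa and Hantoute [4, Theorem 7] extended it to locally convex spaces by means of a relative asymptotic function, which reduces to (1) in the present situation. They based on it their primal formulas for $\operatorname{argmin}\overline{\operatorname{co}}f$; see [5, 12] for later formulas for this set. A notable feature of (2) is that (1) is only a lower limit. Different directions may be cheap at unrelated scales, and convexification combines them all.

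In vectorial problems of the calculus of variations, the relaxed integrand is the quasiconvex hull $Qf$. It is then natural to ask whether

$$(Qf)^\infty=Q(f^\infty).\tag{3}$$

The question matters most at rank-one matrices. Indeed, for coercive $f$ of linear growth, the values of $(Qf)^\infty$ at these matrices give the cost of the jump and Cantor parts in the relaxed problem on $BV$ [1, 2].

Two known facts bear on it. First, suppose that $f$ is Lipschitz and coercive and that the lower limit in (1) is a limit. Then $f$ lies between $(1\pm\varepsilon)f^\infty\pm C_\varepsilon$, and (3) follows. The theorem of Kirchheim and Kristensen [8] on homogeneous rank-one convex functions then gives

$$(Qf)^\infty(e)=\overline{\operatorname{co}}(f^\infty)(e)\quad\text{whenever }\operatorname{rank}e=1,\tag{4}$$

so that jumps cost exactly what they cost in the convex relaxation. Second, Müller [10] showed that the lower limit in (1) need not be a limit, even for a quasiconvex function of linear growth. For such a function it is a limit at rank-one matrices, however, so this fact does not decide (4). To our knowledge, neither the general validity of (4) nor the class of asymptotic functions of quasiconvex functions has been determined.

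We address both problems in the framework of $\mathcal A$-quasiconvexity [7], for first-order operators of constant rank whose wave cone $\Lambda$ spans $X$. For gradients, $\Lambda$ is the cone of matrices of rank at most one. In the absence of constraints, $\Lambda=X$ and one recovers convexity.

Our first result, Theorem 5, concerns functions $\psi$ which exceed some linear form on $\Lambda\setminus\{0\}$. Such a function is the asymptotic function of a Lipschitz $\mathcal A$-quasiconvex function exactly when it is positively homogeneous and

$$\psi(x+e)\le\psi(x)+\psi(e)\quad\text{for all }x\in X,\ e\in\Lambda.\tag{5}$$

The necessity of (5) is elementary. The content of the theorem is that quasiconvexity imposes nothing else.

Our second result, Theorem 6, is the optimal substitute for (2). Let $\varphi$ be Lipschitz, epi-pointed, and positively homogeneous, and let $S\varphi$ be its greatest positively homogeneous minorant satisfying (5). Then, for every $x\in X$,

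$$\{(Qf)^\infty(x)\mid f\text{ Lipschitz and epi-pointed},\ f^\infty=\varphi\}=[\,Q\varphi(x),\,S\varphi(x)\,].\tag{6}$$

When $\Lambda=X$, both endpoints equal $\overline{\operatorname{co}}\varphi(x)$, in agreement with (2). In every other case (3) fails for some $f$. For $m\times n$ gradients with $m,n\ge2$, so does (4).

Section 2 collects the notation and the known results that we use. In section 3 we construct quasiconvex functions which move slowly from one sublinear function to another as the scale grows. Section 4 contains the characterization of asymptotic functions. Formula (6) and its consequences are proved in section 5.

## 2. Notation.

Throughout, $X$ and $Y$ are finite-dimensional Euclidean spaces and $L_1,\dots,L_n:X\to Y$ are linear maps. We set

$$\mathcal Av:=\sum_{k=1}^nL_k\partial_kv,\qquad L(\xi):=\sum_{k=1}^n\xi_kL_k,\qquad \Lambda:=\bigcup_{|\xi|=1}\ker L(\xi).$$

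The *wave cone* $\Lambda$ is closed and symmetric, and $d(x)$ denotes the distance from $x$ to $\Lambda$. *We always assume that the rank of $L(\xi)$ is the same for all $\xi\ne0$ and that $\Lambda$ spans $X$.* By the first assumption, the nonzero singular values of $L(\xi)$ stay away from $0$ on the unit sphere. Hence, for some constant $C$,

$$|\xi|\,d(y)\le C\,|L(\xi)y|\quad\text{for all }\xi\in\mathbb R^n,\ y\in X.\tag{7}$$

Let $\mathbb T^n:=\mathbb R^n/\mathbb Z^n$. A continuous function $g:X\to\mathbb R$ is *$\mathcal A$-quasiconvex* if

$$g\Big(\int_{\mathbb T^n}v\Big)\le\int_{\mathbb T^n}g(v)\quad\text{for all }v\in C^\infty(\mathbb T^n;X)\text{ with }\mathcal Av=0.$$

Such a function is *$\Lambda$-convex*, that is, convex on every line with direction in $\Lambda$ [7, Proposition 3.4]. In the *gradient case*, $X=\mathbb R^{m\times n}$ carries the Frobenius norm and $\mathcal A$ is the row-wise curl. The two notions are then Morrey's quasiconvexity and rank-one convexity.

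A function is *sublinear* if it is real-valued, convex, and positively homogeneous. We shall use the following result [8, Theorem 1.1].

(KK) *If $h:X\to\mathbb R$ is $\Lambda$-convex and positively homogeneous, then for each $e\in\Lambda$ there is a linear form $\ell\le h$ with $\ell(e)=h(e)$.*

As in [4], $f^*$ is the conjugate of $f$, $\sigma_A$ and $\mathrm I_A$ are the support and indicator functions of a set $A$, and $\square$ is the inf-convolution. The symbol $f^\infty$ always refers to (1). If $f$ is Lipschitz, then $f^\infty(x)=\liminf_{t\to+\infty}t^{-1}f(tx)$, and $f^\infty$ is Lipschitz and positively homogeneous. Moreover, for every $\varepsilon>0$ there is $C_\varepsilon$ such that

$$f\ge f^\infty-\varepsilon|\cdot|-C_\varepsilon.\tag{8}$$

Otherwise there would be points $x_j$ with $|x_j|\to\infty$, $x_j/|x_j|\to y$, and $f(x_j)\le f^\infty(x_j)-\varepsilon|x_j|$, contradicting (1) at $y$.

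We denote by $\mathcal L$ the class of Lipschitz epi-pointed functions. Equivalently [4, Proposition 13], these are the Lipschitz functions $f$ such that $f\ge\ell+c|\cdot|-r$ for some linear form $\ell$, some $c>0$, and some $r\in\mathbb R$.

For $f\in\mathcal L$, the hull $Qf$ is the supremum of the $\mathcal A$-quasiconvex minorants of $f$, so that $\overline{\operatorname{co}}f\le Qf\le f$. If $g$ is such a minorant, so is $g(\cdot+z)-\operatorname{Lip}(f)|z|$ for each $z\in X$. Hence $Qf\in\mathcal L$, and $Qf$ is $\mathcal A$-quasiconvex. The operation $Q$ is monotone, preserves positive homogeneity, and satisfies $Q(\lambda f+a)=\lambda Qf+a$ for $\lambda>0$ and affine $a$.

## 3. Quasiconvexity via the heat flow.

We begin with a local sufficient condition for $\mathcal A$-quasiconvexity. Its proof is the heat flow argument familiar from the Bellman function method; see Petermichl and Volberg [11].

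**Definition 1.** *A tuple $G=(G_1,\dots,G_n)\in X^n$ is admissible if $\sum_kL_kG_k=0$. We associate with it the operator $\Delta_G:=\sum_k\partial_{G_k}^2$ on $X$, where $\partial_{G_k}$ is the derivative in the direction $G_k$.*

**Proposition 1.** *Let $g:X\to\mathbb R$ be continuous. If $\Delta_Gg\ge0$ in the sense of distributions for every admissible $G$, then $g$ is $\mathcal A$-quasiconvex.*

*Proof.* The hypothesis is preserved by mollification, and the conclusion by locally uniform limits. So we may suppose that $g$ is smooth.

Let $v\in C^\infty(\mathbb T^n;X)$ satisfy $\mathcal Av=0$, and let $v_t$ solve the heat equation with $v_0=v$. Then $\mathcal Av_t=0$, which means that $(\partial_1v_t(z),\dots,\partial_nv_t(z))$ is admissible for all $t$ and $z$. Integration by parts gives

$$\frac{d}{dt}\int_{\mathbb T^n}g(v_t)=-\int_{\mathbb T^n}\sum_kD^2g(v_t)[\partial_kv_t,\partial_kv_t]\le0.$$

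Since $v_t\to\int v$ uniformly as $t\to+\infty$, the conclusion follows. ∎

The next theorem is the main construction. Letting a sublinear function vary with the scale may destroy convexity in the radial direction. But, by (7), an admissible tuple can be nearly radial only near $\Lambda$, and there the variation is small if all the functions involved agree on $\Lambda$. The same principle, that concentration with a nearly constant direction occurs only near the wave cone, underlies the theorems of Alberti [1] and of De Philippis and Rindler [6].

**Theorem 2.** *Let $(p_j)$ be a finite or countable family of sublinear functions which coincide on $\Lambda$, and suppose that $p_j\ge2c|\cdot|$ on $\Lambda$ for some $c>0$. Let $(\chi_j)$ be a smooth, nonnegative, locally finite partition of unity on $[1,+\infty)$ such that, for some $K$,*

$$\sum_j\big(|\chi_j'(s)|+|\chi_j''(s)|\big)\le K/s\quad\text{for all }s\ge1.\tag{9}$$

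*Put*

$$H(x,s):=\sum_j\chi_j(s)p_j(x),\qquad \Phi(x,s):=(1-s^{-1/4})H(x,s)+c\,s^{-1/4}|x|.$$

*Then, for all sufficiently large $R$, the function*

$$g(x):=\Phi(x,s(x)),\qquad s(x):=\tfrac12\log(R^2+|x|^2),$$

*is Lipschitz and $\mathcal A$-quasiconvex. Moreover, $g(x)=H(x,s(x))+o(|x|)$ as $|x|\to\infty$.*

*Proof.* We write $\eta(s):=s^{-1/4}$ and use the subscript $s$ for derivatives in the second variable. The letter $C$ denotes constants independent of $j$, $s$, $R$, and the points and tuples under consideration.

We first estimate $\Phi$. Expanding vectors in a basis contained in $\Lambda$ shows that $p_j\le C|\cdot|$, so the $p_j$ have a common Lipschitz constant. This already gives the last assertion. Comparing a unit vector $y$ with a nearest point of $\Lambda$, we also get

$$|p_i(y)-p_j(y)|\le Cd(y),\qquad H(y,s)-c\ge c-Cd(y).$$

Since $\sum_j\chi_j'=\sum_j\chi_j''=0$, the first inequality and (9) yield

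$$|H_s(y,s)|+|H_{ss}(y,s)|\le Cd(y)/s.$$

At the point $(y,s)$ we have

$$\Phi_s=-\eta'(H-c)+(1-\eta)H_s,\qquad \Phi_{ss}=-\eta''(H-c)-2\eta'H_s+(1-\eta)H_{ss}.$$

Consequently,

$$\Phi_s\ge\frac c4s^{-5/4}-\frac{Cd(y)}s,\qquad|\Phi_{ss}|\le Cs^{-9/4}+\frac{Cd(y)}s,\tag{10}$$

and, wherever all the $p_j$ are differentiable,

$$|\Phi_s|+|\nabla_x\Phi_s|\le C/s.\tag{11}$$

Since $\Phi_s(\cdot,s)$ is positively homogeneous and $|x|\,|\nabla s(x)|\le1$, it follows from (11) that $g$ is Lipschitz.

Now fix an admissible $G$. For $x\ne0$ write

$$r:=|x|,\qquad y:=x/r,\qquad\tau:=\frac{r^2}{R^2+r^2}\in(0,1),\qquad G_k=\xi_ky+N_k\ \text{ with }N_k\perp y,$$

and put $|N|^2:=\sum_k|N_k|^2$. Admissibility reads $L(\xi)y=-\sum_kL_kN_k$. Thus, by (7),

$$d(y)\,|\xi|\le C|N|.\tag{12}$$

Direct differentiation gives

$$\partial_{G_k}s=\frac{\tau\xi_k}r,\qquad\Delta_Gs=\frac\tau{r^2}\big(|N|^2+(1-2\tau)|\xi|^2\big).$$

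The function $g$ is a locally finite sum of convex functions multiplied by smooth nonnegative coefficients. So the Leibniz rule gives, in the sense of distributions,

$$\Delta_Gg=(1-\eta)\sum_j\chi_j\,\Delta_Gp_j+c\eta\,\Delta_G|\cdot|+T,\tag{13}$$

where $T$ is the locally bounded function

$$T=2\sum_k\langle\nabla_x\Phi_s(x,s),G_k\rangle\,\partial_{G_k}s+\Phi_{ss}(x,s)\sum_k(\partial_{G_k}s)^2+\Phi_s(x,s)\,\Delta_Gs.$$

Each $\Delta_Gp_j$ is a nonnegative measure. So is $\Delta_G|\cdot|$, which has density $|N|^2/r$ away from the origin.

By homogeneity and Euler's identity $\langle\nabla_x\Phi_s(y,s),y\rangle=\Phi_s(y,s)$, for almost every $x$ we have

$$T=\frac\tau r\Big[\big((3-2\tau)\Phi_s+\tau\Phi_{ss}\big)|\xi|^2+2\sum_k\xi_k\langle\nabla_x\Phi_s,N_k\rangle+\Phi_s|N|^2\Big],$$

with the derivatives of $\Phi$ now evaluated at $(y,s(x))$. Note that $1\le3-2\tau\le3$ and $s(x)\ge\log R$. Hence, for large $R$, (10) and (12) give

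$$\big((3-2\tau)\Phi_s+\tau\Phi_{ss}\big)|\xi|^2\ge\frac c8s^{-5/4}|\xi|^2-\frac Cs|\xi||N|.$$

Using (11) and $\tau\le1$, we deduce from (13) that

$$\Delta_Gg\ge\frac\tau r\Big[\frac c8s^{-5/4}|\xi|^2-\frac Cs|\xi||N|+\Big(cs^{-1/4}-\frac Cs\Big)|N|^2\Big].$$

The bracket is a quadratic form in $(|\xi|,|N|)$. For large $s$, its diagonal coefficients are positive and their product is at least $c^2s^{-3/2}/16$, while the square of the mixed coefficient is $C^2s^{-2}$. The form is therefore nonnegative for all $s\ge\log R$ once $R$ is large, independently of $G$. Proposition 1 completes the proof. ∎

*Example 1.* In the gradient case with $m=n=2$, the seminorms $p_\pm(x):=(|x|^2\pm2\det x)^{1/2}$ both equal $|x|$ on $\Lambda$. Hence, with $s=s(x)$ and $R$ large,

$$g(x)=(1-s^{-1/4})\big(\cos^2(\log s)\,p_+(x)+\sin^2(\log s)\,p_-(x)\big)+\tfrac12s^{-1/4}|x|$$

is quasiconvex. Its asymptotic function is $\min\{p_+,p_-\}$. This function vanishes at $\operatorname{diag}(1,\pm1)$ and equals $1$ at $\operatorname{diag}(1,0)$, so it is not rank-one convex.

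## 4. Asymptotic analysis.

In this section we identify the asymptotic functions of Lipschitz $\mathcal A$-quasiconvex functions, under a pointedness condition imposed only on $\Lambda$.

**Definition 2.** *A function $\psi:X\to\mathbb R$ is $\Lambda$-sublinear if it is positively homogeneous and satisfies* (5).

The inequality in the next lemma is known; it is also used in [8].

**Lemma 3.** *If $g$ is Lipschitz and $\Lambda$-convex, then*

$$g(x+e)\le g(x)+g^\infty(e)\quad\text{for all }x\in X,\ e\in\Lambda.\tag{14}$$

*Consequently, $g^\infty$ is $\Lambda$-sublinear.*

*Proof.* The quotient $t^{-1}(g(x+te)-g(x))$ is nondecreasing in $t>0$. Since $g$ is Lipschitz, its limit is $g^\infty(e)$. Taking $t=1$ gives (14). Applying (14) to $tx$ and $te$, we get

$$t^{-1}g(t(x+e))\le t^{-1}g(tx)+g^\infty(e),$$

and it remains to take lower limits. ∎

**Lemma 4.** *A function $\psi:X\to\mathbb R$ is $\Lambda$-sublinear if and only if it is the pointwise minimum of a family of sublinear functions which coincide on $\Lambda$. In that case $\psi$ is Lipschitz.*

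*Proof.* Suppose that $\psi$ is $\Lambda$-sublinear. For $y\in X$ define

$$p_y(x):=\inf\Big\{t\psi(y)+\sum_i\psi(e_i)\ \Big|\ x=ty+\sum_ie_i,\ t\ge0,\ e_i\in\Lambda\Big\},$$

where the sums are finite. Such decompositions exist because $\Lambda$ is a symmetric cone spanning $X$. Repeated use of (5) gives $p_y\ge\psi$. Thus $p_y$ is finite, and it is sublinear by construction. The trivial decompositions show that $p_y=\psi$ on $\Lambda\cup\{y\}$. Hence $\psi=\min_yp_y$.

Conversely, let $\psi$ be such a minimum. Given $x$, choose a member $p$ of the family with $p(x)=\psi(x)$. For $e\in\Lambda$,

$$\psi(x+e)\le p(x+e)\le p(x)+p(e)=\psi(x)+\psi(e).$$

Finally, the members of the family have a common Lipschitz constant, as in the proof of Theorem 2. ∎

We can now prove the characterization.

**Theorem 5.** *Let $\psi:X\to\mathbb R$, and suppose that there is a linear form $\ell$ such that*

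$$\psi(e)>\ell(e)\quad\text{for all }e\in\Lambda\setminus\{0\}.\tag{15}$$

*Then the following are equivalent:*

(i) *$\psi=g^\infty$ for some Lipschitz $\mathcal A$-quasiconvex function $g$;*

(ii) *$\psi=g^\infty$ for some Lipschitz $\Lambda$-convex function $g$;*

(iii) *$\psi$ is $\Lambda$-sublinear.*

*Proof.* Assertion (i) implies (ii), and (ii) implies (iii) by Lemma 3.

Assume (iii). After subtracting $\ell$, we may suppose that $\ell=0$. Since $\psi$ is continuous and $\Lambda$ is closed, there is $c>0$ with $\psi\ge2c|\cdot|$ on $\Lambda$.

Choose unit vectors $(y_j)_{j\ge0}$ having every unit vector as a cluster point. By Lemma 4, there are sublinear functions $p_j\ge\psi$ with $p_j=\psi$ on $\Lambda\cup\{y_j\}$. Take a nonnegative $\zeta\in C_c^\infty(-1,1)$ whose integer translates sum to $1$, and set

$$\chi_j(s):=\zeta(\log s-j),\qquad j\ge0.$$

This partition of unity on $[1,+\infty)$ satisfies (9), and $\chi_j(\exp j)=1$. Theorem 2 provides a Lipschitz $\mathcal A$-quasiconvex function $g$ such that

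$$g(x)=\sum_j\chi_j(s(x))\,p_j(x)+o(|x|).$$

Since $p_j\ge\psi$ for all $j$, we have $g^\infty\ge\psi$.

For large $j$, define $t_j>0$ by $s(t_jy_j)=\exp j$. Then $t_j\to+\infty$ and

$$t_j^{-1}g(t_jy_j)=p_j(y_j)+o(1)=\psi(y_j)+o(1).$$

Given a unit vector $y$, we pass to a subsequence with $y_j\to y$ and obtain $g^\infty(y)\le\psi(y)$. Thus $g^\infty=\psi$. ∎

*Remark 1.* (i) Condition (15) holds for the asymptotic function of every member of $\mathcal L$. By Lemma 4, it also holds for $\psi+\varepsilon|\cdot|$ whenever $\psi$ is $\Lambda$-sublinear and $\varepsilon>0$. It was used only to prove that (iii) implies (i), and we do not know whether it can be omitted there.

(ii) Rank-one convexity does not imply quasiconvexity when $m\ge3$ and $n\ge2$ [13]. Theorem 5 shows that, under (15), the Lipschitz functions of the two classes nevertheless have the same asymptotic functions.

We end this section by showing that Theorem 2 needs some restriction on the speed of the transitions.

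*Example 2.* With the notation of Example 1, let $h:=\cos^2(s)\,p_++\sin^2(s)\,p_-$, where $s=s(x)$. There is no Lipschitz rank-one convex function $g$ with $g(x)=h(x)+o(|x|)$.

*Proof.* Suppose that $g$ exists, and write $(a,b)$ for $\operatorname{diag}(a,b)$. Let $a\to+\infty$ through values with $s(a,-a)\in\pi\mathbb Z$, and define $b>a$ by $s(b,b)=s(a,-a)+\pi/2$. Then $b/a$ is bounded and $h(a,-a)=h(b,b)=0$. So $g(b,b)=o(a)$. Since $g^\infty(1,0)=1$, inequality (14) gives $g(b,-a)\le b-a+o(a)$. Convexity in the second entry now yields $g(b,0)\le b-a+o(a)$, which contradicts $h(b,0)=b$. ∎

## 5. Final formulas.

Let $\varphi\in\mathcal L$ be positively homogeneous. Its greatest $\Lambda$-sublinear minorant can be computed from $\varphi$ by inf-convolutions:

$$S\varphi=\lim_{k\to\infty}\varphi_k,\qquad\varphi_0:=\varphi,\qquad\varphi_{k+1}:=\varphi_k\,\square\,(\varphi_k+\mathrm I_\Lambda).\tag{16}$$

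Indeed, the $\varphi_k$ are positively homogeneous and nonincreasing in $k$. By induction, they majorize every $\Lambda$-sublinear minorant of $\varphi$, in particular $\overline{\operatorname{co}}\varphi$. Their limit satisfies (5) because $\varphi_{k+1}(x+e)\le\varphi_k(x)+\varphi_k(e)$ for $e\in\Lambda$.

**Theorem 6.** *Every $f\in\mathcal L$ satisfies*

$$Q(f^\infty)\le(Qf)^\infty\le S(f^\infty).\tag{17}$$

*Moreover, for every positively homogeneous $\varphi\in\mathcal L$ the following hold:*

(i) *there are $f_0,f_1\in\mathcal L$ with $f_0^\infty=f_1^\infty=\varphi$ such that $(Qf_0)^\infty=Q\varphi$ and $(Qf_1)^\infty=S\varphi$ on the whole of $X$;*

(ii) *for every $x\in X$,*

$$\{(Qf)^\infty(x)\mid f\in\mathcal L,\ f^\infty=\varphi\}=[\,Q\varphi(x),\,S\varphi(x)\,];$$

(iii) *if $x\in\Lambda$, the left endpoint equals $\overline{\operatorname{co}}\varphi(x)$.*

*Proof.* All the operations involved commute with the addition of a linear form. So we may suppose that $f^\infty\ge c|\cdot|$ and $\varphi\ge c|\cdot|$ for some $c>0$.

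By (8), for $0<\varepsilon<c$ we have $f\ge(1-\varepsilon/c)f^\infty-C_\varepsilon$. Therefore

$$Qf\ge(1-\varepsilon/c)\,Q(f^\infty)-C_\varepsilon.$$

Taking asymptotic functions and letting $\varepsilon\to0$ gives the first inequality in (17). By Lemma 3, $(Qf)^\infty$ is a $\Lambda$-sublinear minorant of $f^\infty$, which gives the second.

To prove (i), take $f_0:=\varphi$. Since $S\varphi\ge c|\cdot|$, Theorem 5 provides a Lipschitz $\mathcal A$-quasiconvex function $g$ with $g^\infty=S\varphi$. Put $f_1:=\max\{\varphi,g\}\in\mathcal L$. As $\varphi$ is positively homogeneous,

$$f_1^\infty=\max\{\varphi,g^\infty\}=\varphi.$$

Also $Qf_1\ge g$, so $(Qf_1)^\infty\ge S\varphi$. Equality follows from (17).

For (ii), set $f_\lambda:=(1-\lambda)\varphi+\lambda f_1$ for $\lambda\in[0,1]$. Then $f_\lambda\in\mathcal L$ and $f_\lambda^\infty=\varphi$. Choose $M$ such that $0\le f_1-\varphi\le M(1+\varphi)$. For $\lambda\le\lambda'$,

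$$f_\lambda\le f_{\lambda'}\le\big(1+M(\lambda'-\lambda)\big)f_\lambda+M,$$

and hence

$$(Qf_\lambda)^\infty\le(Qf_{\lambda'})^\infty\le\big(1+M(\lambda'-\lambda)\big)(Qf_\lambda)^\infty.$$

Thus $\lambda\mapsto(Qf_\lambda)^\infty(x)$ is continuous, and (ii) follows from (i) and (17).

Finally, let $x\in\Lambda$. By (KK), there is a linear form $\ell\le Q\varphi\le\varphi$ with $\ell(x)=Q\varphi(x)$. So $Q\varphi(x)\le\overline{\operatorname{co}}\varphi(x)$. The reverse inequality always holds, and (iii) is proved. ∎

It follows that the commutation rule singles out convexification among the relaxations considered here.

**Corollary 7.** (i) *Let $\varphi\in\mathcal L$ be positively homogeneous. Formula* (3) *holds for all $f\in\mathcal L$ with $f^\infty=\varphi$ if and only if $S\varphi$ is $\mathcal A$-quasiconvex.*

(ii) *Formula* (3) *holds for all $f\in\mathcal L$ if and only if $\Lambda=X$. In that case $Q=\overline{\operatorname{co}}$ on $\mathcal L$.*

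*Proof.* By Theorem 6, the property in (i) means that $Q\varphi=S\varphi$. Since $Q\varphi\le S\varphi\le\varphi$, this holds exactly when $S\varphi$ is $\mathcal A$-quasiconvex.

If $\Lambda=X$, then $\Lambda$-convex and $\Lambda$-sublinear functions are convex. So $Q=\overline{\operatorname{co}}$, and (3) follows from (i).

Suppose now that $\Lambda\ne X$. Pick $y\notin\Lambda$ and $e\in\Lambda\setminus\{0\}$. These vectors are linearly independent, so there is a linear form $\ell$ with $\ell(y)=0$ and $\ell(e)=1$. Let $\omega$ be smooth and positively homogeneous of degree zero on $X\setminus\{0\}$, equal to $1$ near $y$ and to $0$ on $\Lambda\setminus\{0\}$.

The Hessian of $\omega\ell$ annihilates the radial direction, so it is dominated in absolute value by a multiple of the Hessian of the norm. For small $\varepsilon>0$, the functions $|\cdot|\pm\varepsilon\omega\ell$ are therefore sublinear and at least $|\cdot|/2$. They coincide on $\Lambda$, so their minimum $\varphi$ satisfies $S\varphi=\varphi$ by Lemma 4. But $\varphi(y+te)=|y+te|-\varepsilon|t|$ near $t=0$. Thus $S\varphi$ is not $\Lambda$-convex, and (i) applies. ∎

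In the gradient case the failure reaches the wave cone itself. We denote by $\mu_1(x)\ge\mu_2(x)\ge\cdots$ the singular values of $x\in\mathbb R^{m\times n}$.

**Corollary 8.** *In the gradient case the following hold.*

(i) *If $m,n\ge2$ and $0<\kappa<1$, there is a quasiconvex $g\in\mathcal L$ with $g^\infty=\mu_1-\kappa\mu_2$. At every rank-one matrix $e$,*

$$(Qg)^\infty(e)=|e|,\qquad Q(g^\infty)(e)=(\overline{\operatorname{co}}g)^\infty(e)=(1-\kappa)|e|.$$

(ii) *If $m,n\ge3$, there is a Lipschitz quasiconvex function $g$ with $g^\infty=\mu_1-\mu_2-\mu_3$. For $0\le\delta<1/\sqrt3$, the function $g+\delta|\cdot|$ has no affine minorant.*

*Proof.* Mirsky's inequality [9] states that

$$\sum_i|\mu_i(x+z)-\mu_i(x)|\le\sum_i\mu_i(z).$$

For $z\in\Lambda$ the right-hand side is $|z|$. Both functions in the statement equal $|\cdot|$ on $\Lambda$, and their coefficients have modulus at most $1$. So they are $\Lambda$-sublinear and satisfy (15), and Theorem 5 provides $g$.

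In (i) we have $g^\infty\ge(1-\kappa)\mu_1$, and $\mu_1$ is a norm. Hence $g\in\mathcal L$ by (8), and $\overline{\operatorname{co}}(g^\infty)\ge(1-\kappa)\mu_1$. Let $e=a\otimes b$ with $|a|=|b|=1$. Choose unit vectors $a'\perp a$ and $b'\perp b$, and put $e':=a'\otimes b'$. Then $g^\infty(e\pm e')=1-\kappa$, so $\overline{\operatorname{co}}(g^\infty)(e)=1-\kappa$. The stated values now follow from $Qg=g$, Theorem 6(iii), and (2).

In (ii), let $x$ have three singular values equal to $1$ and the others equal to $0$. The asymptotic function of $g+\delta|\cdot|$ takes the negative value $-1+\delta\sqrt3$ at both $x$ and $-x$. It therefore has no linear minorant. ∎

*Remark 2.* The discrepancy also affects the argmin sets of asymptotic functions, which enter the formulas of [4, Theorem 11]. With $g$, $e$, and $e'$ as in the proof of (i), let $f:=g-(1-\kappa)\langle e,\cdot\rangle$. Then $f^\infty\ge0$ and $e\pm e'\in\operatorname{argmin}f^\infty$, so the rank-one matrix $e$ minimizes both $(\overline{\operatorname{co}}f)^\infty$ and $Q(f^\infty)$. On the other hand, $(Qf)^\infty=f^\infty\ge\kappa|\cdot|$ on $\Lambda$. Hence $\operatorname{argmin}(Qf)^\infty$ contains no rank-one matrix.

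**Conclusion.** For Lipschitz epi-pointed integrands and the constraints considered here, $f^\infty$ confines the asymptotic function of the relaxation between $Q(f^\infty)$ and the hull (16), and neither bound can be improved. The two bounds always agree only for convex relaxation. For vectorial gradients in two or more variables they can differ at every rank-one matrix, so $f^\infty$ does not determine the cost of jumps in the relaxed problem.
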